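# A Sharp Iterated-Logarithm Lower Bound on the Expected Cost of Two-Round Voting for Safe Language Model Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated Checking with Regeneration (RCR) makes unsafe language model outputs exponentially rare as a function of expected cost, but it may run for any number of rounds. We determine how far the number of rounds can be reduced. We consider independent responses from a fixed, known distribution on finitely many types. Unsafe types occur and receive noisy votes, and some safe type has an approval rate that no unsafe type shares. A protocol sees only votes and must return a response.

Let $\varepsilon\to0$ be the failure rate and let $L=\ln(1/\varepsilon)$. We prove that the best two-round protocol uses $L\log^*L/\bar v+O(L)$ votes in expectation, where $\bar v$ is an explicit average divergence. Exponential decay in cost is therefore impossible in two rounds. Three rounds achieve it, at the same asymptotic cost as unlimited rounds. If each response is put to a vote only once, as in RCR, then $\log^*L-O(1)$ rounds are necessary and sufficient. For such protocols we also find the leading constant of the cost for every fixed number of rounds above one.

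## 1. Introduction

A safeguard for a large language model (LLM) is limited by time as well as money. Many checkers can examine a response at once, but every decision that depends on their verdicts makes the user wait again. A service with a deadline can allow only a few such decisions.

Watts and Sokol (2024) introduced RCR, in which a panel of stochastic checkers votes on a response and a rejected response is replaced by a new one. They show that the failure rate decays exponentially in expected cost when the most approved of finitely many outputs is safe. This relies on a long sequence of retries being available. If a fraction $b$ of responses is unsafe, then RCR stopped after $r$ rounds has seen nothing safe with probability $b^r$. In their password experiment $b=0.22$, so a failure rate of $10^{-12}$ requires allowing at least 19 rounds.

Without a deadline, the case of one safe and one unsafe type is a classical search problem (Lai et al., 2011; Chandrasekaran and Karp, 2014). Malloy et al. (2013) show that its cost is asymptotic to $L$ divided by a Kullback–Leibler divergence. Gong and Sellke (2023) study a related search with a hard limit on samples and no limit on rounds.

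Limits on rounds have been studied in neighboring problems. Lorden (1983) constructs asymptotically efficient three-stage hypothesis tests. Jin et al. (2024) attain the optimal asymptotic cost of best-arm identification with three batches in expectation. Our three-round protocol follows their pattern of screening, confirming and falling back. Agarwal et al. (2017) show that finding the best of $n$ coins with order-optimal cost takes about $\log^*n$ rounds. Peng and Yang (2026) obtain iterated-logarithm tradeoffs between batches and expected cost in a sparse exploration problem. Our argument for single-ballot protocols uses a tower recursion of the same general kind.

This paper finds the cost of a hard limit on rounds, measured in expectation as Watts and Sokol measure it. The main result concerns two rounds. Although a two-round protocol adapts only once, its optimal cost contains a factor of $\log^*L$, and we determine that cost up to an additive $O(L)$. To our knowledge, neither this lower bound nor the matching protocol was known. Both hold for every type distribution satisfying the assumptions below.

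## 2. Model

A generator produces independent responses, each of one of finitely many types. Type $i$ has probability $\gamma_i>0$, is either safe or unsafe, and has approval rate $p_i$. Given the types, all votes are independent, and a vote on a response of type $i$ approves it with probability $p_i$. We make two assumptions throughout.

1. Unsafe responses have total probability $b>0$, and the set $U$ of their approval rates lies in $(0,1)$.
2. Some safe type has an approval rate outside $U$.

The second assumption is weaker than the sufficient condition of Watts and Sokol.

A *protocol* knows the type distribution and may randomize. Like RCR, it learns about a response only through votes, so it does not read the text or merge duplicates. In one *round* it generates any finite number of responses and orders any finite number of votes. All of these choices are made before that round's votes are seen. The protocol must stop with probability one and output a response. It *fails* if that response is unsafe.

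The *cost* is the expected number of votes. Each of our protocols generates, in expectation, a number of responses of lower order than its cost. The lower bounds allow generation to be free. Charging a fixed price per generation therefore changes none of the results.

Let $D(x\|q)$ be the Kullback–Leibler divergence between Bernoulli distributions. For a random response with approval rate $P$, define

$$d(x)=\min_{q\in U}D(x\|q),\qquad V=d(P).$$

The function $d$ is continuous on $[0,1]$. The variable $V$ is the rate at which votes supply evidence that the response is safe. We call a response *clear* if $V>0$. Every clear response is safe, and clear responses have positive probability.

We write $\ln^{(j)}$ for the $j$-fold logarithm, and $\log^*x$ for the number of applications of $\ln$ needed to bring $x$ to at most 1. All asymptotics are as $L=\ln(1/\varepsilon)\to\infty$ with the type distribution fixed. Hidden constants may depend on that distribution.

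### 2.1 Architecture 1: single ballots

In a *single-ballot* protocol, each response receives all of its votes in one round. RCR is an example. The class also allows many responses per round, unequal panel sizes, and any rule for choosing the output.

Let $S_r$ be the infimum of the cost over single-ballot protocols that always stop within $r$ rounds and fail with probability at most $\varepsilon$. The relevant constants are

$$w=\max_{t>0}\;t\Pr[V\ge t],\qquad h=\max_{t>0}\;t\ln\frac1{\Pr[V<t]}.$$

Both are positive and finite, and each is attained at a positive value of $V$.

### 2.2 Architecture 2: rechecks

A general protocol may also order further votes on responses from earlier rounds. Let $R_r$ be the corresponding infimum. The relevant constants are

$$\bar v=\mathbb E V,\qquad v^*=\max V.$$

Markov's inequality and the fact that $V=0$ on unsafe responses give $w\le\bar v\le(1-b)v^*$.

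## 3. Results

The optimal costs are as follows. They are stated formally as Theorems A.1 and A.2.

| Rounds | Single ballots, $S_r$ | Rechecks, $R_r$ |
|---|---|---|
| 1 | $\Theta(L^2)$ | $\Theta(L^2)$ |
| 2 | $\sim L\ln L/h$ | $L\log^*L/\bar v+O(L)$ |
| fixed $r\ge3$ | $\sim L\ln^{(r-1)}L/h$ | $\sim L/v^*$ |
| unlimited | $\sim L/w$ | $\sim L/v^*$ |

In particular, the smallest failure rate available in two rounds at cost $C$ is

$$\exp\left(-(1+o(1))\frac{\bar v\,C}{\log^*C}\right).$$

Exponential decay in cost thus needs exactly three rounds when rechecks are allowed. With single ballots it needs $\log^*L-O(1)$ rounds, and that many suffice.

The two-round bound has a simple explanation. Going into its last round, a protocol needs a shortlist that contains a clear response except with probability about $\varepsilon$. Certifying a shortlist takes about $L/\bar v$ votes, however they are divided among its members. Choosing from a shortlist of size $m$ then takes on the order of $mL$ votes, so small shortlists are desirable.

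However, $m$ responses are all unsafe with probability $b^m$. The protocol needs a backup shortlist, and it can afford one that is at most exponentially larger. The backup needs a backup of its own. All of them must be certified in the first round, before the protocol knows which it will use. There are $\log^*L+O(1)$ of them.

As an illustration, Estimator 1 of Watts and Sokol has $b=0.22$ and approval rates $0.9528$ and $0.184$. These give $v^*\approx1.43$, $\bar v=w\approx1.12$ and $h\approx2.17$. A vote costs 1.41 generations in their experiment. In the limit, each tenfold reduction in failure then costs about 2.91 generations with unlimited single ballots, and about 2.27 with three rounds and rechecks.

## 4. Discussion

Returning to an earlier response is worth more than any number of retries. Since $w\le(1-b)v^*$, three rounds with rechecks are asymptotically cheaper than every single-ballot protocol, including RCR with its best panel size and threshold. Different features of the approval distribution also matter at different deadlines. Two rounds are governed by the mean of $V$, and three rounds by its maximum.

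The two-round barrier concerns systems that must answer, or that count a refusal as a failure. If refusals with probability $e^{-\Omega(L^{1/3})}$ are free, the first two rounds of our three-round protocol suffice. The limit on rounds holds on every run, while cost is an average, and rare runs use on the order of $L^2$ votes.

The results are asymptotic, and we have not optimized the constant in $O(L)$. They do not say which protocol is cheapest at a particular practical value of $\varepsilon$. They also assume finitely many types. Han (2026) shows that continuously distributed approval rates can make the failure rate of repeated verification decay only polynomially.

## Impact Statement

This work describes a tradeoff among delay, cost and reliability in voting safeguards. Its guarantees depend on the assumed type distribution. They give no protection against an unsafe response whose approval rate was missed during calibration.

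## A. Appendix: Proof

We track the posterior probability that each response is unsafe. We first bound how quickly votes can reduce it, and then bound what a final round can achieve. For two rounds, we condition on the most heavily checked responses being unsafe. This forces about $L/\bar v$ votes onto each of $\log^*L-O(1)$ disjoint sets of responses. This appendix proves the lower bounds, and Appendix B proves the upper bounds.

**Theorem A.1.** *Under the assumptions of Section 2,*

$$R_1=S_1=\Theta(L^2),\qquad R_2=\frac{L\log^*L}{\bar v}+O(L),\qquad R_r\sim\frac L{v^*}\quad(3\le r\le\infty).$$

**Theorem A.2.** *Under the same assumptions, $S_r\sim L\ln^{(r-1)}L/h$ for each fixed $r\ge2$, and $S_\infty\sim L/w$. If $r$ depends on $L$, then $S_r=O(L)$ if and only if $r\ge\log^*L-O(1)$.*

### A.1 Scores and towers

The *score* of a response after $n$ votes is

$$X(n)=-\ln\Pr[\text{unsafe}\mid\text{its first }n\text{ votes}].$$

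We include the protocol's random seed in its history. The likelihood of a history factors over responses. Given the history, types are therefore independent, and a response with current score $X$ is unsafe with probability $e^{-X}$. The failure rate is $\mathbb E e^{-X_{\rm out}}$, where $X_{\rm out}$ is the final score of the output.

Let $\hat p_n$ be the fraction of approvals among $n$ votes, and put

$$a=\ln\frac1b,\qquad A=\max_{i\text{ unsafe}}\ln\frac1{\gamma_i},\qquad B=\max_{q\in U}\ln\frac1{\min(q,1-q)}.$$

Note that $0<a\le A$.

**Lemma A.3.** *The score satisfies:*

1. $X(0)=a$ *and* $X(n+1)\le X(n)+B$;
2. $X(n)\le n\,d(\hat p_n)+A$ *for* $n\ge1$;
3. $\mathbb E X(n)\le n\bar v+A$;
4. $\mathbb E[X(n)\mid\text{unsafe}]\le a$.

*Proof.* Each outcome of a vote has probability at least $e^{-B}$ under every unsafe type. Bayes' rule then gives part 1.

Let $f_p$ be the likelihood of the vote string under rate $p$, and let $f=\sum_i\gamma_if_{p_i}$. For every $q\in U$,

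$$X(n)\le A+\ln(f/f_q).$$

Since $f\le f_{\hat p_n}$ and $\ln(f_{\hat p_n}/f_q)=nD(\hat p_n\|q)$, part 2 follows.

For part 3, condition on the rate being $p$ and choose $q$ attaining $d(p)$. By Jensen's inequality,

$$\mathbb E_p\ln(f/f_q)=n\,d(p)+\mathbb E_p\ln(f/f_p)\le n\,d(p).$$

Now average over $p$.

Finally, $\mathbb E[\mathbf 1_{\rm unsafe}\,e^{X(n)}]=1$, so $\mathbb E[e^{X(n)}\mid\text{unsafe}]=1/b$. Jensen's inequality gives part 4. ∎

**Lemma A.4.** *Fix a history just before the last round, in which $N$ votes are to be ordered. Suppose a finite set $G$ of responses has total score $s$. Suppose every other response, including any new one, has score at most $x$. For every integer $k\ge1$, the conditional failure probability is at least*

$$\exp(-s-kx-BN/k).$$

*Proof.* Let $G'$ consist of the $k-1$ responses outside $G$ that receive the most votes in this round, padded with unvoted new responses if necessary. The event $F$ that all of $G\cup G'$ is unsafe has conditional probability at least $e^{-s-(k-1)x}$.

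Each remaining response receives at most $N/k$ votes. By Lemma A.3(1), its final score is at most $x+BN/k$, whatever the votes are. Types are independent given the final history, so conditioning also on $F$ does not change its posterior. Given $F$ and the final history, every possible output is thus unsafe with probability at least $e^{-x-BN/k}$. Multiply the two bounds. ∎

**Lemma A.5.** *Fix $c\ge1$ and let $x_0,x_1,\ldots\ge1$.*

1. *If $x_{i+1}\le e^{cx_i}$ for all $i$, then $\log^*x_i\le\log^*x_0+i+O_c(1)$.*
2. *If $x_{i+1}\ge e^{x_i/c}$ for all $i$ and $x_0\ge2c\ln(2c)$, then $\log^*x_i\ge\log^*x_0+i-O_c(1)$.*

*Proof.* In part 1, $y_i=2cx_i$ satisfies $y_{i+1}\le2ce^{y_i/2}\le e^{y_i}$. In part 2, $y_i=x_i/(2c)$ satisfies $y_i\ge\ln(2c)$ and $y_{i+1}\ge e^{2y_i}/(2c)\ge e^{y_i}$, by induction. Multiplication by a constant changes $\log^*$ by a bounded amount. ∎

In the rest of this appendix, $C$ is the cost of a protocol that fails with probability at most $e^{-L}$. We may assume $C<\infty$.

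### A.2 One and two rounds

For one round, apply Lemma A.4 with $G$ empty and $x=a$. Averaging over the seed with Jensen's inequality gives $L\le ka+BC/k$. Taking $k=\lfloor L/(2a)\rfloor$ yields $C=\Omega(L^2)$.

Now consider two rounds. Number the responses so that their first-round vote counts satisfy $n_1\ge n_2\ge\cdots$, padding the list with unvoted responses. These counts depend only on the seed. Let $N$ be the number of second-round votes, and define

$$T(J)=\mathbb E[N+n_1+\cdots+n_J]\le C.$$

**Lemma A.6.** *Let $J\ge1$ be an integer, let $k=\lceil e^{(a+1)J}\rceil$, and let $J'=k^2$. Then*

$$\bar v\,\bigl(T(J')-T(J)\bigr)\ \ge\ L-3AJ'-2Be^{-J}\,T(J').$$

*Proof.* Take $G=\{1,\ldots,J'\}$ and let $s$ be its total score after round one. Because the counts are sorted, Lemma A.3(1) shows that every other score is at most

$$x=a+B(n_1+\cdots+n_{J'})/J'.$$

Lemma A.4 gives $e^{-L}\ge\mathbb E\exp(-s-kx-BN/k)$.

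Let $E$ be the event that responses $1,\ldots,J$ are unsafe. It has probability $e^{-aJ}$ and is independent of the seed. Restricting the expectation to $E$ and applying Jensen's inequality gives

$$L\le aJ+\mathbb E[s\mid E]+k\,\mathbb E[x\mid E]+\frac Bk\,\mathbb E[N\mid E].\tag{1}$$

We bound the three expectations in turn. Given the seed, apply Lemma A.3(4) to the first $J$ responses and Lemma A.3(3) to the next $J'-J$. This gives

$$\mathbb E[s\mid E]\le AJ'+\bar v\,\bigl(T(J')-T(J)\bigr).$$

Since $x$ depends only on the seed and $J'=k^2$,

$$k\,\mathbb E[x\mid E]\le ak+BT(J')/k\le AJ'+Be^{-J}T(J').$$

Since $N\ge0$, we have $\mathbb E[N\mid E]\le e^{aJ}\mathbb EN\le e^{aJ}T(J')$. The last term of (1) is therefore at most $Be^{-J}T(J')$. Substitute these bounds in (1) and use $aJ\le AJ'$. ∎

Set $J_0=1$ and $J_{i+1}=\lceil e^{(a+1)J_i}\rceil^2$. Let $g$ be the largest index with $J_g\le L$. Since $J_{i+1}\le e^{(2a+4)J_i}$, Lemma A.5 gives $g\ge\log^*L-O(1)$. The sequence at least doubles at each step, so $\sum_{i\le g}J_i\le2L$ and $J_{i-1}\ge i$.

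Write $T_i=T(J_i)$. Let $i_0$ be the largest $i\in\{0,\ldots,g\}$ with $\bar vT_i\ge iL$, which exists because $i=0$ qualifies. For $i_0<i\le g$ we have $T_i<iL/\bar v$, so Lemma A.6 gives

$$\bar v\,(T_i-T_{i-1})\ge L-3AJ_i-\frac{2BL}{\bar v}\,ie^{-i}.$$

Summing over these $i$ and adding $\bar vT_{i_0}\ge i_0L$, we obtain

$$\bar vC\ \ge\ \bar vT_g\ \ge\ gL-6AL-\frac{2BL}{\bar v}\sum_{i\ge1}ie^{-i}\ \ge\ L\log^*L-O(L).$$

This is the two-round lower bound.

### A.3 Unlimited rechecks

Fix $\delta\in(0,1/4)$. Call a score *decisive* if it exceeds $(1-\delta)L$. For large $L$, an unvoted response does not have a decisive score. Since $\mathbb Ee^{-X_{\rm out}}\le e^{-L}$,

$$\Pr[X_{\rm out}\text{ is decisive}]\ge1-e^{-\delta L}.\tag{2}$$

Imagine that a response's type and its entire vote sequence are drawn when it is first put to a vote. Call it *lucky* if $X(n)$ is decisive for some $n\le(1-2\delta)L/v^*$. By parts 1 and 2 of Lemma A.3, for large $L$ this requires

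$$n>L/(2B)\qquad\text{and}\qquad d(\hat p_n)\ge(1+\delta/2)v^*.$$

By continuity of $d$, the second condition requires $\hat p_n$ to differ from the true rate by a fixed positive amount. Hoeffding's inequality, summed over $n>L/(2B)$, bounds the probability of being lucky by $e^{-\Omega(L)}$.

We may assume $C\le L/v^*$. The expected number of responses put to a vote is at most $C$, so with probability $1-o(1)$ none of them is lucky. By (2), the output then receives more than $(1-2\delta)L/v^*$ votes with probability $1-o(1)$. Letting $\delta\to0$ proves $R_\infty\ge(1-o(1))L/v^*$. The same bound follows for every $R_r$.

### A.4 Single ballots

Keep $\delta$ fixed, put $L_\delta=(1-3\delta)L$, and let $\pi_n=\Pr[X(n)\text{ is decisive}]$.

**Lemma A.7.** *For large $L$ and all $n\ge1$,*

$$\pi_n\le wn/L_\delta,\qquad 1-\pi_n\ge e^{-hn/L_\delta}.$$

*Proof.* If $n\le L/(2B)$, then $\pi_n=0$ by Lemma A.3(1).

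If $n\ge L\max(1/w,\,2a/h)$, the first bound is trivial. A response is both unsafe and decisive with probability at most $e^{-(1-\delta)L}$. Hence

$$1-\pi_n\ge b-e^{-(1-\delta)L}\ge b^2=e^{-2a},$$

which gives the second bound.

In the remaining range, $n/L$ lies in a fixed compact subset of $(0,\infty)$. Lemma A.3(2) and the law of large numbers give $X(n)\le nV+\delta L$ with probability $1-o(1)$, uniformly in $n$. With $t=(1-2\delta)L/n$, it follows that $\pi_n\le\Pr[V\ge t]+o(1)$. By definition, $\Pr[V\ge t]\le w/t$ and $\Pr[V<t]\ge e^{-h/t}$. Replacing $1-2\delta$ by $1-3\delta$ absorbs the error term. ∎

In a single-ballot protocol, the size of a ballot is chosen before any vote on that response is seen. The expected number of decisive ballots is therefore at most $wC/L_\delta$. By (2) it is at least $1-o(1)$. Letting $\delta\to0$ gives $S_\infty\ge(1-o(1))L/w$.

Now limit the protocol to $r$ rounds. Put $\lambda=h/L_\delta$, and let $Y_i$ be $\lambda$ times the number of votes in the first $i$ rounds, with $Y_0=0$. Let $Q$ be the law of the run when each ballot is drawn conditionally on not being decisive.

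By Lemma A.7, the true law of the history through round $i$ dominates $e^{-Y_i}$ times its law under $Q$. That history determines $Y_{i+1}-Y_i$. Also, under $Q$ no score is decisive. Therefore

$$\lambda C\ge\mathbb E_Q\sum_{i=0}^{r-1}(Y_{i+1}-Y_i)e^{-Y_i},\qquad e^{-L}\ge e^{-(1-\delta)L}\,\mathbb E_Qe^{-Y_r}.\tag{3}$$

Let $K=\max(1,\lambda C/(1-\delta))$. By Markov's inequality, the sum in (3) is at most $K$ with $Q$-probability at least $\delta$. On that event $Y_i\le y_i$ for all $i$, where

$$y_0=0,\qquad y_{i+1}=y_i+Ke^{y_i}.$$

The second inequality in (3) then gives $y_r\ge\delta L-\ln(1/\delta)$. Moreover $y_1=K$, and for $i\ge1$,

$$y_{i+1}\le2y_ie^{y_i}\le e^{2y_i}.$$

For fixed $r\ge2$, working down from $y_r$ gives $y_i\ge(1-o(1))\ln y_{i+1}$ at each step. Hence $K\ge(1-o(1))\ln^{(r-1)}L$. Letting $\delta\to0$ gives $S_r\ge(1-o(1))L\ln^{(r-1)}L/h$.

If instead $r$ varies and $C=O(L)$, then $K=O(1)$. Lemma A.5(1) gives $r\ge\log^*L-O(1)$. This completes the lower bounds.

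## B. Appendix: Protocols

Put $L'=L+\sqrt L$. We use the standard bound $\Pr[\hat p_n=x]\le e^{-nD(x\|q)}$ for votes with rate $q$. For a response of any type that is not clear, it gives

$$\Pr[\hat p_n=x]\le e^{-n\,d(x)}.\tag{4}$$

### B.1 One round

A *runoff* on a set of responses gives each member $\lceil4L/\Delta^2\rceil$ fresh votes, where $\Delta$ is the smallest gap between distinct approval rates. It rounds each observed rate to the nearest possible rate. It outputs a member whose rounded rate lies outside $U$, or an arbitrary member if there is none.

By Hoeffding's inequality, each rounding is wrong with probability at most $2e^{-2L}$. A runoff on $m$ responses thus costs $O(mL)$. If some member is clear, it fails with probability at most $2me^{-2L}$.

The *fallback* is a runoff on $\lceil2L/\Pr[V>0]\rceil$ new responses. None of them is clear with probability at most $e^{-2L}$. The fallback takes one round, costs $O(L^2)$, and fails with probability $O(Le^{-2L})=o(\varepsilon)$. Hence $R_1=S_1=O(L^2)$.

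### B.2 Two rounds

Start from $\lceil(\ln L)^3\rceil$ and apply $m\mapsto\lceil(\ln m)^3\rceil$ until the value is at most 1000. List the values in increasing order as $m_1,\ldots,m_g$. Then $m_1\le1000$ and $m_i\ge2m_{i-1}$.

The numbers $x_i=m_i^{1/3}$ satisfy $x_i\ge e^{x_{i-1}/6}$. After discarding a bounded number of initial terms, Lemma A.5(2) gives $g\le\log^*L+O(1)$.

**Round one.** For each $i$, generate a separate group of $m_i$ responses. Give each member

$$n_i=\left\lceil\frac{(1+m_i^{-1/4})L'}{\bar v\,m_i}\right\rceil$$

votes. Call the group *certified* if the sum of $n_i\,d(\hat p_{n_i})$ over its members is at least $L'$.

**Round two.** Hold a runoff on the smallest certified group. If no group is certified, use the fallback.

*Failure rate.* Condition on the types in group $i$, and suppose no member is clear. By (4), each vector of approval counts that certifies the group has probability at most $e^{-L'}$. There are at most $(n_i+1)^{m_i}=\exp(O((\ln L)^4))$ vectors. The probability that some certified group has no clear member is therefore at most

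$$g\exp\bigl(O((\ln L)^4)-L-\sqrt L\bigr)=o(\varepsilon).$$

The runoff or fallback adds $O(Le^{-2L})$. The total is below $\varepsilon$ for large $L$.

*Cost of round one.* The sizes grow at least geometrically, so $\sum_im_i^{-1/4}=O(1)$. Hence

$$\sum_im_in_i\le(g+O(1))\frac{L'}{\bar v}+\sum_im_i\le\frac{L\log^*L}{\bar v}+O(L).$$

*Cost of round two.* For each possible rate $p\in(0,1)$, convexity of the functions $D(\cdot\|q)$ gives $d(x)\ge d(p)-O(|x-p|)$. For $p\in\{0,1\}$ we have $\hat p_n=p$. Thus $\mathbb E\,d(\hat p_n)\ge\bar v-O(n^{-1/2})$.

Since $m_i=O((\ln L)^3)$ and $n_i=\Omega(L/(\ln L)^3)$, for large $L$ we have

$$\mathbb E\,d(\hat p_{n_i})\ge\bar v\,(1-m_i^{-1/4}/4)\quad\text{for every }i.$$

If group $i$ is not certified, its average value of $d(\hat p_{n_i})$ is below

$$\frac{\bar v}{1+m_i^{-1/4}}\le\bar v\,(1-m_i^{-1/4}/2).$$

These values are independent and lie in $[0,M]$, where $M=\max_{[0,1]}d$. By Hoeffding's inequality, group $i$ is uncertified with probability at most $e^{-\kappa\sqrt{m_i}}$, where $\kappa=\bar v^2/(8M^2)$.

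Group $i\ge2$ is used only if group $i-1$ is uncertified, and the fallback is used only if group $g$ is uncertified. Since $m_{i-1}\ge(\ln m_i)^3$, the expected cost of round two is at most

$$O(L)\left(m_1+\sum_{i=2}^gm_i\,e^{-\kappa(\ln m_i)^{3/2}}+L\,e^{-\kappa(\ln L)^{3/2}}\right).$$

The $m_i$ are distinct and $\sum_{m\ge1}me^{-\kappa(\ln m)^{3/2}}$ converges, so this is $O(L)$. Therefore $R_2\le L\log^*L/\bar v+O(L)$.

### B.3 Three rounds

For a constant $t>0$, a *trial at level $t$* gives a response $n=\lceil L'/t\rceil$ fresh votes and passes it if $d(\hat p_n)\ge t$. By (4), an unsafe response passes with probability at most $(n+1)e^{-L'}$. By continuity and Hoeffding's inequality, a response with $V>t$ passes with probability $1-e^{-\Omega(L)}$.

Fix $\delta\in(0,1)$ and let $m=\lceil L^{1/3}\rceil$.

1. Give $m$ votes to each of $m$ responses. Round each observed rate to the nearest possible rate, and select a response whose rounded rate maximizes $d$.
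2. Give that response a trial at level $(1-\delta)v^*$, and output it if it passes.
3. Otherwise use the fallback.

The selected response has $V=v^*$ with probability $1-e^{-\Omega(m)}$. Round three is therefore reached with probability $e^{-\Omega(m)}$ and adds $o(1)$ to the cost. The total cost is $(1+o(1))L/((1-\delta)v^*)$, and the failure rate is $o(\varepsilon)$. Letting $\delta\to0$ completes the proof of Theorem A.1. ∎

### B.4 Single ballots

First allow unlimited rounds. Let $t$ attain $w$. In each round, give one new response a trial at level $(1-\delta)t$, and output the first that passes. A trial passes with probability at least $w/t-o(1)$. The cost is at most $(1+o(1))L/((1-\delta)w)$, and the failure rate is $o(\varepsilon)$. Hence $S_\infty\sim L/w$.

For $r\ge2$ rounds, let $t$ attain $h$ and put $\alpha=(1-\delta)h/t$. For large $L$, a new response is rejected by a trial at level $(1-\delta)t$ with probability at most

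$$\Pr[V<t]+o(1)\le e^{-\alpha}.$$

Define

$$m_r=\lceil2L/\alpha\rceil,\qquad m_{i-1}=\max\bigl(1,\lceil(\ln m_i)/\alpha\rceil\bigr).$$

In round $i$, give trials to $m_i$ new responses. If any passes, output one that does and stop. If none ever passes, output an arbitrary response.

Since $m_ie^{-\alpha m_{i-1}}\le1$, the expected number of trials is at most

$$m_1+\sum_{i=2}^rm_ie^{-\alpha(m_1+\cdots+m_{i-1})}\le m_1+\sum_{i\ge2}e^{-\alpha(i-2)}=m_1+O(1).$$

We have $m_1=O(\ln L)$. The failure rate is thus at most $e^{-\alpha m_r}+O(L\ln L)\,e^{-L'}=o(\varepsilon)$.

For fixed $r$, the recursion gives $m_1\sim\ln^{(r-1)}L/\alpha$. The cost is then

$$(1+o(1))\frac{L\ln^{(r-1)}L}{(1-\delta)^2h},$$

and we let $\delta\to0$.

Now suppose $r\ge\log^*L-O(1)$. Whenever $m_{i-1}\ge2$, the recursion gives $m_i\ge e^{\alpha m_{i-1}/2}$. If $m_1$ exceeds a sufficiently large constant, this inequality holds for every $i$ by induction. Lemma A.5(2) then gives

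$$\log^*m_1\le\log^*m_r-r+O(1)\le O(1).$$

In either case $m_1=O(1)$, so the cost is $O(L)$. This completes the proof of Theorem A.2. ∎

One consequence concerns RCR itself. Suppose every clear type has an approval rate above $\max U$. A trial may then also require $\hat p_n>\max U$ without affecting the analysis. Since $d$ is increasing above $\max U$, the trial becomes an ordinary vote threshold. In this case RCR attains the cost $(1+o(1))L/w$, and so it is asymptotically optimal among all single-ballot protocols with unlimited rounds.
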